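\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=2.7cm,right=2.7cm,top=3.1cm,bottom=3.1cm]{geometry}
\usepackage{float,algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\MI}{\mathsf{I}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\upp}{up}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Proj}{Proj}
\allowdisplaybreaks

\begin{document}

\title{Minimax-Optimal Learning of the Finite-Horizon Kalman Predictor\\ for Unknown Time-Varying Gaussian Systems}
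\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how many output trajectories are needed to learn the Kalman predictor of a zero-mean linear Gaussian system whose matrices and noise covariances are unknown and may change arbitrarily at every step. The system has $N$ states, $m$ outputs, horizon $M$ and a nonsingular output covariance, and the mutual information between past and future outputs is at most $\gamma$, where $\gamma\ge1$. The error is the expected excess logarithmic loss, averaged over time. Firstly, we give a polynomial-time method which, from $L$ independent trajectories with $L$ at least a constant multiple of $m$, has error at most a universal constant times
\[
\frac mL\Big(m+\gamma+\min\{N,\sqrt{\gamma L}\}\Big).
\]
It needs neither $N$ nor $\gamma$, and no stability, observability or mixing is assumed. Secondly, we prove that this rate is minimax optimal when $M\ge4L/m$, with no logarithmic gap. Thirdly, when process and measurement noises may be correlated, the lower bound holds even if the time-varying system matrices are known. The main tool is a Bernstein-type inequality for time-varying systems of finite order.
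\end{abstract}

\section{Introduction}

The Kalman filter (KF) \cite{kalman} needs a model, and in practice part of that model must be learned from the outputs. Classical adaptive filtering treats unknown noise covariances, mostly by asymptotic arguments \cite{mehra,odelson}. Following the analysis of policy gradient for the linear-quadratic regulator \cite{fazel}, global convergence results have been obtained for learning the steady-state KF \cite{zhang,talebi,umenberger,belabbas}. For unknown time-invariant systems, polylogarithmic regret against the Kalman predictor is also known under various spectral conditions \cite{tsiamis,ghai,slip}. These works learn one set of parameters that is shared by all time steps.

Li and Ni \cite{lini} consider a different situation. The horizon $M$ is finite, the noise covariances vary with time, and the data are $L$ independent output trajectories. Each time step then has its own parameters and is observed only $L$ times. For a known observable pair $(C,A)$ with $A$ invertible, they show that stochastic gradient descent reaches accuracy $\epsilon$ with $L=O(\epsilon^{-2})$, where the hidden constant grows exponentially with $M$. They mention more general systems as a topic for further study. Their setting raises three questions. Can $L$ be independent of the horizon? What is the optimal $L$? How much is lost when the system matrices are unknown and time-varying as well?

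To our knowledge, the best general answer so far comes from prediction with a short memory. Sharan et al.\ \cite{sharan} show that keeping only the last $q$ outputs costs $O(\gamma/q)$ per step, where $\gamma$ bounds the mutual information between past and future. Park and Tu \cite{park} extend this to continuous state spaces, obtain exponential decay in $q$ under uniform observability and controllability, and leave the sample complexity open. An unstructured fit on $q$ outputs costs $O(qm^2/L)$ per step. Balancing the two terms requires $L$ of order $m^2\gamma/\epsilon^2$.

This paper answers the three questions for zero-mean Gaussian systems with nonsingular output covariance, under the time-averaged logarithmic loss. The contributions are the following.
\begin{itemize}
\item We construct a polynomial-time method for which $L=O\big(m(m+N+\gamma)/\epsilon\big)$ trajectories give expected error $\epsilon\le1$, with a universal constant (Theorem \ref{th:upper}). The method knows nothing about the system, not even $N$. It returns a recursive linear filter whose expected average state dimension is $O(N+m)$.
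\item For $\gamma\ge1$ we prove a lower bound (Theorem \ref{th:lower}) that matches the upper bound on short horizons and on all horizons $M\ge4L/m$ (Corollary \ref{co:minimax}). The hard instances have known time-varying matrices and unknown, correlated noises. In this minimax sense, unknown dynamics cost only a constant factor more than unknown noise covariances.
\item For the mean square look-ahead cost of \cite{lini}, we obtain an $O(1/L)$ gap per step, uniformly in $M$ and without knowing $(C,A)$. This needs observability, uniformly bounded covariances, uniformly positive definite process noise, and $L$ at least a constant multiple of $mN$ (Corollary \ref{co:mse} and Remark \ref{re:lini}).
\end{itemize}

Section 2 formulates the problem. Section 3 contains the deterministic analysis. Section 4 gives the learning method and its sample complexity, and Section 5 gives the lower bound. Section 6 compares the results with earlier work, and Section 7 treats an example.

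\textit{Notation}. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Inner products, distances and projections of matrices refer to the Frobenius norm. The vectors $e_s$ form the standard basis of $\R^n$, and $\R^t$ is identified with the span of $e_1,\dots,e_t$. The projector onto $\R^t$ is $D_t$, with $D_t=0$ for $t\le0$, and $D_K$ is the projector onto the coordinates in a set $K$. Intervals such as $(a,b]$ consist of integers. The strictly upper triangular part of $X$ is $\upp(X)$. Mutual information is $\MI(\cdot\,;\cdot)$, and $\KL(\Sigma\|\Sigma')$ is the Kullback--Leibler divergence of $\mathcal N(0,\Sigma)$ from $\mathcal N(0,\Sigma')$. We write $a\lesssim b$ if $a$ is at most a universal constant times $b$, and $a\asymp b$ if also $b\lesssim a$. The positive constants $c,c_0,c_1$ are universal.

\section{Problem formulation}

\subsection{Kalman predictor}

Consider the system
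\begin{equation}\label{eq:sys}
x_{t+1}=A_tx_t+\omega_t,\qquad y_t=C_tx_t+v_t,\qquad t=1,\dots,M,
\end{equation}
with $x_t\in\R^N$ and $y_t\in\R^m$. The following assumption is in force throughout.

\begin{assumption}\label{as}
The vector $x_1$ and the pairs $(\omega_t,v_t)$ are independent, zero-mean and Gaussian. The covariance of $y_{1:M}=(y_1,\dots,y_M)$ is positive definite.
\end{assumption}

The noises $\omega_t$ and $v_t$ may be correlated, and $Q_t=\Cov(\omega_t)$ may be singular. The last condition holds whenever every $R_t=\Cov(v_t)$ is positive definite.

Let $p$ be the density of $y_{1:M}$. The Kalman predictor computes the Gaussian conditional density $p(y_t\mid y_{1:t-1})$. A learner receives $L$ independent copies of $y_{1:M}$ and returns conditional densities $\hat p(y_t\mid y_{1:t-1})$. Its risk on a new trajectory is
\begin{equation}\label{eq:risk}
\mathcal R=\frac1M\sum_{t=1}^M\E\Big[\ln\frac{p(y_t\mid y_{1:t-1})}{\hat p(y_t\mid y_{1:t-1})}\Big]=\frac1M\,\E\KL(p\|\hat p).
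\end{equation}

\subsection{Information between past and future}

For an integer $k\ge1$, define
\[
\gamma(p)=\max_{1<\tau\le M}\MI(y_{1:\tau-1};y_{\tau:M}),\qquad
\gamma_k(p)=\max_{2k<\tau\le M}\MI(y_{1:\tau-k-1};y_{\tau:M}\mid y_{\tau-k:\tau-1}),
\]
where an empty maximum is zero. The chain rule gives $\gamma_k(p)\le\gamma(p)$. Let $\mathcal R^*(N,m,M,L,\gamma)$ be the infimum over all learners of the largest risk over systems \eqref{eq:sys} with $\gamma(p)\le\gamma$.

\medskip
\textbf{Problem 1.} Determine $\mathcal R^*$ up to universal constants, and attain it in polynomial time.
\medskip

The next lemma is the bottleneck argument of \cite{sharan,park}. It shows that the two information quantities depend only logarithmically on the usual system constants.

\begin{lemma}\label{le:info}
If $\Cov(\omega_t\mid v_t)\succeq qI$ for all $t$, with $q>0$, then
\[
\gamma(p)\le\frac N2\max_{1<\tau\le M}\ln\frac{\|\Cov(x_\tau)\|}{q},\qquad
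\gamma_k(p)\le\frac N2\max_{2k<\tau\le M}\ln\frac{\|\Cov(x_\tau\mid y_{\tau-k:\tau-1})\|}{q}.
\]
\end{lemma}
\begin{proof}
Given $x_\tau$, the vectors $y_{1:\tau-1}$ and $y_{\tau:M}$ are independent. Hence replacing $y_{\tau:M}$ by $x_\tau$ can only increase either information. Each resulting information is half the logarithm of a ratio of determinants, whose denominator is the determinant of $\Cov(x_\tau\mid y_{1:\tau-1})\succeq\Cov(\omega_{\tau-1}\mid v_{\tau-1})\succeq qI$.
\end{proof}

\subsection{Matrix formulation}\label{se:matrix}

For $X\in\R^{n\times n}$, put
\[
r_t(X)=\rank\big(D_tX(I-D_t)\big),\qquad \ord X=\sum_{t=1}^{n-1}r_t(X).
\]
The total order $\ord X$ is subadditive and depends only on $\upp(X)$. We recall two facts from realization theory \cite{akaike,dewilde}.

Firstly, let $\Sigma$ be the covariance of consecutive outputs of \eqref{eq:sys}, listed as $n$ scalars in time order. The matrix $\Cov(y_{1:\tau-1},y_{\tau:M})$ factors through $x_\tau$, so its rank is at most $N$. A cut inside $y_\tau$ adds at most $m$ rows. Therefore
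\begin{equation}\label{eq:rank}
r_t(\Sigma)\le N+m.
\end{equation}

Secondly, let $z\sim\mathcal N(0,\Sigma)$ with any $\Sigma\succ0$, and let $\mathcal X_t$ be the span of the variables $\E[z_s\mid z_{1:t}]$, $s>t$. Then $\dim\mathcal X_t=r_t(\Sigma)$. The innovation update gives $\mathcal X_{t+1}\subset\mathcal X_t+\operatorname{span}\{z_{t+1}\}$. So the optimal predictor of $z$ is a recursive linear filter with state dimensions $r_t(\Sigma)$.

A \emph{chain} $V$ is a sequence of subspaces $V_1\subset\dots\subset V_{n-1}$ with $V_t\subset\R^t$. Its size is $|V|=\sum_t(t-\dim V_t)$. One may think of $V_t$ as the part of the past that has been forgotten at time $t$. A matrix $X$ has the chain
\[
V_t(X)=\{v\in\R^t:\ v^TXe_s=0\text{ for all }s>t\},\qquad |V(X)|=\ord X.
\]

\section{Deterministic method}

This section shows how to recover a good chain from a noisy triangular matrix. No probability is used.

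\subsection{A Bernstein-type inequality}

We first partition the strictly upper triangle into rectangles whose sides are comparable to their distance from the diagonal. For $\ell\in\{2,4,8,\dots\}$, let $a_\ell(s)$ be the largest multiple of $\ell$ that is smaller than $s$. Define the following sets, each intersected with $[1,n]$:
\[
K_1(s)=(a_2(s)-4,\ s-1],\qquad K_\ell(s)=(a_{2\ell}(s)-4\ell,\ a_\ell(s)-2\ell],\quad\ell\ge2.
\]
For each $s$ they partition $[1,s-1]$. The \emph{blocks of level $1$} are the sets $K_1(s)\times\{s\}$. For $\ell\ge2$ and a multiple $a$ of $\ell$, the set $K=K_\ell(s)$ is the same for all $s\in J=(a,a+\ell]\cap[1,n]$, and
\begin{equation}\label{eq:K}
K\subset(a-5\ell,\ a-2\ell].
\end{equation}
These sets $K\times J$ are the \emph{blocks of level $\ell$}. At each level $\ell\ge1$ there are at most $n/\ell$ nonempty blocks, and they satisfy $|J|\le\ell$ and $|K|+|J|\le6\ell$.

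Let $\mathcal K_\sigma$ be the set of strictly upper triangular matrices whose blocks of level $\ell$ have spectral norm at most $\sigma\sqrt\ell$, for every $\ell$. This set is convex. The projection onto it truncates the singular values of each block.

\begin{lemma}\label{le:bern}
For every strictly upper triangular $T$ and every $G\in\mathcal K_\sigma$,
\[
|\langle T,G\rangle|\le11\,\sigma\sqrt{\ord T}\,\|T\|_F.
\]
\end{lemma}
\begin{proof}
Take $\sigma=1$. If $Te_s\ne0$, then $r_{s-1}(T)\ge1$. So $T$ has at most $\ord T$ nonzero columns, and level $1$ contributes at most $\sum_s\|Te_s\|\le\sqrt{\ord T}\|T\|_F$. We now treat the levels $\ell\ge2$.

\emph{Step 1: lifetimes.} Let $B_t$ be the orthogonal projector onto $V_t(T)$, with $B_t=0$ for $t\le0$ and $B_n=I$. Put $\Pi_t=D_t-B_t$ and
\[
\mu(i,u)=(B_u-B_{u-1})_{ii}\ge0 .
\]
Then $\mu(i,u)=0$ for $u<i$, and $(\Pi_t)_{ii}=\sum_{u>t}\mu(i,u)$ for $t\ge i$. Consequently
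$\ord T=\sum_t\tr\Pi_t=\sum_{i,u}(u-i)\mu(i,u)$. With $d(\ell)=\sum_{u-i\ge\ell}\mu(i,u)$, we obtain
\begin{equation}\label{eq:life}
\sum_{\ell\in\{1,2,4,\dots\}}\ell\,d(\ell)\le2\ord T.
\end{equation}

\emph{Step 2: one level.} For $\ell\ge2$ and $a=a_\ell(s)$, put
\[
g_{\ell,s}=D_{K_\ell(s)}Ge_s,\qquad h_{\ell,s}=\Pi_{a-\ell}\,g_{\ell,s}.
\]
By \eqref{eq:K}, $g_{\ell,s}-h_{\ell,s}=B_{a-\ell}g_{\ell,s}$. This vector is orthogonal to $Te_s$, because $s>a-\ell$. Hence the levels $\ell\ge2$ contribute
\begin{equation}\label{eq:cs}
\Big|\sum_s\Big\langle Te_s,\sum_{\ell\ge2}h_{\ell,s}\Big\rangle\Big|
\le\|T\|_F\Big(\sum_s\Big\|\sum_{\ell\ge2}h_{\ell,s}\Big\|^2\Big)^{1/2}.
\end{equation}
On a block $K\times J$ we have $\sum_{s\in J}g_{\ell,s}g_{\ell,s}^T\preceq\ell D_K$, and so
\[
\sum_{s\in J}\|h_{\ell,s}\|^2\le\ell\tr(\Pi_{a-\ell}D_K)=\ell\sum_{i\in K}\sum_{u>a-\ell}\mu(i,u).
\]
Here $u-i>\ell$, and each $i$ lies in at most three intervals \eqref{eq:K}. Thus
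\begin{equation}\label{eq:one}
\sum_s\|h_{\ell,s}\|^2\le3\ell\,d(\ell).
\end{equation}

\emph{Step 3: two distant levels.} Let $\ell'\ge8\ell$, let $K\times J$ be a block of level $\ell$ with $J\subset(a,a+\ell]$, and let $s\in J$. Since $a_{\ell'}(s)\le a$, the vector $h_{\ell',s}$ lies in $\R^{a-\ell'}$. By \eqref{eq:K}, both $D_{a-\ell'}$ and $B_{a-5\ell}$ annihilate $g_{\ell,s}$. Therefore
\[
D_{a-\ell'}h_{\ell,s}=-D_{a-\ell'}Wg_{\ell,s},\qquad W=B_{a-\ell}-B_{a-5\ell}.
\]
As $W$ is an orthogonal projector,
\[
\sum_{s\in J}\|D_{a-\ell'}h_{\ell,s}\|^2\le\ell\tr(D_{a-\ell'}W)
=\ell\sum_{i\le a-\ell'}\ \sum_{a-5\ell<u\le a-\ell}\mu(i,u).
\]
In this sum $u-i>\ell'-5\ell\ge\ell'/4$, and each $u$ occurs for at most four values of $a$. The sum over all blocks of level $\ell$ is therefore at most $4\ell\,d(\ell'/4)$. By the Cauchy--Schwarz inequality and \eqref{eq:one},
\begin{equation}\label{eq:two}
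\Big|\sum_s\langle h_{\ell,s},h_{\ell',s}\rangle\Big|\le\sqrt{12\,\ell\ell'}\;d(\ell'/4).
\end{equation}

\emph{Step 4: summation.} Expand the square in \eqref{eq:cs}. By \eqref{eq:life} and \eqref{eq:one}, the pairs of levels with ratio between $1/4$ and $4$ contribute at most $5\cdot3\cdot2\ord T$. For fixed $\ell'$, the sum of \eqref{eq:two} over $\ell\le\ell'/8$ is at most $17(\ell'/4)d(\ell'/4)$. So the other pairs contribute at most $2\cdot17\cdot2\ord T$. The total is at most $98\ord T$, and \eqref{eq:cs} is at most $10\sqrt{\ord T}\|T\|_F$.
\end{proof}

\subsection{Order reduction}

Fix an orthogonal matrix $O$. Given a strictly upper triangular $Y$ and $\lambda>0$, consider the semidefinite program
\begin{equation}\label{eq:sdp}
\begin{aligned}
\min\ &\sum_{t=1}^{n-1}\Big[(Ye_{t+1})^T\tilde B_t(Ye_{t+1})+\lambda\tr(D_t-\tilde B_t)\Big]\\
\text{s.t. }\ &0\preceq\tilde B_1\preceq\dots\preceq\tilde B_{n-1},\qquad\tilde B_t\preceq D_t,\qquad
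(I-D_t)O^T\tilde B_tO(I-D_t)\preceq\tfrac1{16}I.
\end{aligned}
\end{equation}
Each $\tilde B_t$ is supported on $\R^t$. The following lemma turns a feasible point into a chain.

\begin{lemma}\label{le:round}
From any feasible point of \eqref{eq:sdp} one can compute a chain $V$ whose projectors $B_t$ satisfy
\[
B_t\preceq2\tilde B_t,\qquad t-\dim V_t\le2\tr(D_t-\tilde B_t).
\]
\end{lemma}
\begin{proof}
Start from $V_0=\{0\}$, and suppose that $V_{t-1}$ has been constructed. The matrix $H=2\tilde B_t-B_{t-1}$ is positive semidefinite. Write it in blocks with respect to $V_{t-1}$ and its orthogonal complement in $\R^t$, and let $H'=H_{22}-H_{21}H_{11}^\dagger H_{12}$. Then $H\succeq0\oplus H'\succeq0$. Let $V_t$ be spanned by $V_{t-1}$ and the eigenvectors of $H'$ with eigenvalues at least $1$. We get $B_t\preceq B_{t-1}+(0\oplus H')\preceq2\tilde B_t$.

On $\R^t$, the matrix $2\tilde B_t-I=H-(0\oplus I)$ is congruent to $H_{11}\oplus(H'-I)$. By the law of inertia, $t-\dim V_t$ equals the number of eigenvalues of $\tilde B_t$ on $\R^t$ that are below $1/2$. This number is at most $2\tr(D_t-\tilde B_t)$.
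\end{proof}

The procedure $\textsc{Reduce}(Y,\lambda)$ finds a feasible point of \eqref{eq:sdp} whose value is within $\lambda n$ of the minimum, and applies Lemma \ref{le:round}. It returns $V$ and the strictly upper triangular matrix $X$ with $Xe_{t+1}=(I-B_t)Ye_{t+1}$. Since the subspaces are nested, $V_t\subset V_t(X)$. Thus
\begin{equation}\label{eq:angle}
\ord X\le|V|,\qquad\|B_tO(I-D_t)\|^2\le\tfrac18\quad\text{for all }t.
\end{equation}

\begin{lemma}\label{le:reduce}
Let $T=\upp(O\Gamma_1)$ with $\|\Gamma_1-I\|\le1/4$. The output of $\textsc{Reduce}(Y,\lambda)$ satisfies
\[
\|Y-X\|_F^2+\lambda|V|\le2\|Y-T\|_F^2+2\lambda(n+\ord T).
\]
\end{lemma}
\begin{proof}
Let $B_t^*$ be the projector onto $V_t(T)$. Then $B_t^*O\Gamma_1(I-D_t)=0$, so $\|B_t^*O(I-D_t)\|\le\|I-\Gamma_1\|\le1/4$. Hence $(B_t^*)$ is feasible. Its value is at most $\|Y-T\|_F^2+\lambda\ord T$, because $B_t^*Te_{t+1}=0$. By Lemma \ref{le:round}, rounding at most doubles each term of the objective.
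\end{proof}

A chain with projectors $B_t$ defines a linear space of symmetric matrices,
\[
\mathcal L(V)=\{\Gamma=\Gamma^T:\ B_tO\Gamma e_{t+1}=0,\ t=1,\dots,n-1\}.
\]
Every $\Gamma\in\mathcal L(V)$ has $V_t\subset V_t(O\Gamma)$, and hence $\ord(O\Gamma)\le|V|$.

\begin{lemma}\label{le:space}
If the second inequality in \eqref{eq:angle} holds, then $\dim\mathcal L(V)=n+|V|$, and every symmetric $\Gamma$ satisfies
\[
\dist(\Gamma,\mathcal L(V))^2\le16\sum_t\|B_tO\Gamma e_{t+1}\|^2.
\]
\end{lemma}
\begin{proof}
Among symmetric matrices, the orthogonal complement of $\mathcal L(V)$ consists of the matrices $H+H^T$, where $H=\sum_tO^Tu_te_{t+1}^T$ and $u_t\in V_t$. By \eqref{eq:angle}, $\|H-\upp(H)\|_F^2\le\|H\|_F^2/8$. It follows that
\[
\|H+H^T\|_F\ge\sqrt2\,\|\upp(H)\|_F-2\|H-\upp(H)\|_F\ge\Big(\frac{\sqrt7}2-\frac1{\sqrt2}\Big)\|H\|_F\ge\frac12\|H\|_F.
\]
In particular, the complement has dimension $\sum_t\dim V_t$, which gives the first claim. The second follows from
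\[
\langle\Gamma,H+H^T\rangle=2\sum_tu_t^TB_tO\Gamma e_{t+1}\le2\|H\|_F\Big(\sum_t\|B_tO\Gamma e_{t+1}\|^2\Big)^{1/2}.\qedhere
\]
\end{proof}

\subsection{Convergence of the iteration}

The bound in Lemma \ref{le:bern} is proportional to the norm of the matrix being estimated. We therefore apply it repeatedly to the current error, and reduce the order after each step.

\begin{algorithm}[H]
\caption{Recovery of a chain}
\begin{algorithmic}[1]
\State \textbf{Input}: strictly upper triangular $Z$, orthogonal $O$, and $\sigma>0$.
\State $X\gets0$,\quad $j_0\gets\max\{19,\lceil\log_2\sigma^{-2}\rceil\}$.
\For{$j=j_0-1,j_0-2,\dots,18$}
\State $Y\gets Z-\Proj_{\mathcal K_\sigma}(Z-X)$.
\State $(X,V)\gets\textsc{Reduce}(Y,2^j\sigma^2)$.
\EndFor
\State \textbf{Output}: $V$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:det}
Let $\Gamma_1$ be symmetric with $\|\Gamma_1-I\|\le1/4$, and let $T=\upp(O\Gamma_1)$. Suppose that $Z=T+G+E$ with $G\in\mathcal K_\sigma$, and put
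\[
\Delta=\sigma^2(n+\ord T)+\|E\|_F^2 .
\]
Then the output of Algorithm 1 satisfies $\sigma^2|V|\le4\Delta$ and $\dist(\Gamma_1,\mathcal L(V))^2\lesssim\Delta$.
\end{theorem}
\begin{proof}
We show that before the step with index $j$, and with $\kappa=2^{j+1}$,
\begin{equation}\label{eq:inv}
\|X-T\|_F^2\le9\kappa\Delta,\qquad\sigma^2\ord X\le4\Delta.
\end{equation}
This holds initially, since $\|T\|_F^2\le25n/16$ and $2^{j_0}\sigma^2\ge1$.

Assume \eqref{eq:inv}, and let $\hat G=\Proj_{\mathcal K_\sigma}(Z-X)$. The projection property gives $\langle Y-X,G-\hat G\rangle\le0$. Since $Y-T=G-\hat G+E$,
\[
\|Y-T\|_F^2\le\langle X-T,G-\hat G\rangle+\tfrac12\|Y-T\|_F^2+\tfrac12\|E\|_F^2.
\]
We have $\sigma^2\ord(X-T)\le5\Delta$. Applying Lemma \ref{le:bern} to $G$ and $\hat G$, and using $\kappa\ge2^{19}$, we get
\[
\|Y-T\|_F^2\le44\sqrt{5\Delta}\sqrt{9\kappa\Delta}+\Delta\le300\sqrt\kappa\,\Delta\le2^j\Delta.
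\]
Lemma \ref{le:reduce} now shows that the new pair $(X,V)$ satisfies $\|Y-X\|_F^2+2^j\sigma^2|V|\le4\cdot2^j\Delta$. Hence $\sigma^2|V|\le4\Delta$ and $\|X-T\|_F^2\le9\cdot2^j\Delta$. By \eqref{eq:angle}, the induction closes.

At termination, $\|X-T\|_F^2\le9\cdot2^{18}\Delta$. Since $B_tO\Gamma_1e_{t+1}=B_t(T-X)e_{t+1}$, Lemma \ref{le:space} completes the proof.
\end{proof}

\section{Learning method}

\subsection{Estimation on one window}

We use the following standard bound \cite[Theorem 4.6.1 and Exercise 4.7.3]{vershynin}.

\begin{lemma}\label{le:conc}
Let $S$ be the sample covariance of $L'$ independent $\mathcal N(0,\Gamma)$ vectors in $\R^d$. For every $u\ge0$, with probability at least $1-2e^{-u}$,
\[
\|S-\Gamma\|\le c_1\|\Gamma\|\Big(\sqrt{\frac{d+u}{L'}}+\frac{d+u}{L'}\Big).
\]
\end{lemma}

Put $L_0=\lfloor L/3\rfloor$ and $\sigma=22c_1/\sqrt{L_0}$.

\begin{lemma}\label{le:noise}
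Let $S$ be the sample covariance of at least $L_0\ge n$ independent $\mathcal N(0,\Gamma)$ vectors in $\R^n$, where $\|\Gamma\|\le1.1$. For every fixed orthogonal $O$,
\[
\E\dist\big(\upp(O(S-\Gamma)),\mathcal K_\sigma\big)^2\lesssim n/L.
\]
\end{lemma}
\begin{proof}
Let $H$ be the restriction of $O(S-\Gamma)$ to a block $K\times J$ of level $\ell$. With $\xi\sim\mathcal N(0,\Gamma)$, it is a submatrix of the sample covariance error of $((O\xi)_K,\xi_J)$. This vector has dimension at most $6\ell$ and covariance norm at most $2.2$. Apply Lemma \ref{le:conc} with $u=\ell+w$, $w\ge0$. As $\ell\le L_0$,
\[
\mathbb P\Big\{\|H\|-\sigma\sqrt\ell>2.2c_1\big(\sqrt{w/L_0}+w/L_0\big)\Big\}\le2e^{-\ell-w}.
\]
Hence $\E(\|H\|-\sigma\sqrt\ell)_+^2\lesssim e^{-\ell}/L$. Each block has at most $\ell$ singular values, and there are at most $n/\ell$ blocks of level $\ell$. Summing over $\ell$ proves the claim.
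\end{proof}

\begin{algorithm}[H]
\caption{Estimation on one window}
\begin{algorithmic}[1]
\State \textbf{Input}: $L$ independent samples of $\mathcal N(0,\Sigma)$ in $\R^n$.
\State Form sample covariances $S_1,S_2,S_3$ from three disjoint groups of $L_0$ samples.
\State Factor $S_1=FF^T=UU^T$, with $F$ lower triangular and $U$ upper triangular.
\State $O\gets F^{-1}U$,\quad $\tilde S_i\gets U^{-1}S_iU^{-T}$ for $i=2,3$.
\State Obtain $V$ from Algorithm 1 with input $Z=\upp(O\tilde S_2)$, $O$ and $\sigma$.
\State $\Gamma'\gets\Proj_{\mathcal L(V)}\tilde S_3$.
\State Clip the eigenvalues of $\Gamma'$ to $[1/2,3/2]$, and call the result $\hat\Gamma$.
\State \textbf{Output}: $\hat\Sigma=U\hat\Gamma U^T$.
\end{algorithmic}
\end{algorithm}

The matrix $O$ is orthogonal. The factor $F$ whitens the data forward in time, and $U$ whitens them backward. Using both removes the conditioning of $\Sigma$ while preserving its ranks. Indeed, $O\Gamma=F^{-1}(U\Gamma U^T)U^{-T}$, and both $F^{-1}$ and $U^{-T}$ are invertible and lower triangular. Therefore
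\begin{equation}\label{eq:invrank}
r_t(O\Gamma)=r_t(U\Gamma U^T)\qquad\text{for all }\Gamma\text{ and }t.
\end{equation}

\begin{theorem}\label{th:window}
There is a universal $c_0$ such that the following holds for every $n\times n$ matrix $\Sigma\succ0$ and every $L\ge c_0n$. With $\rho=\max\{1,\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}\|\}$, the output of Algorithm 2 satisfies
\[
\E\big[\rho\KL(\Sigma\|\hat\Sigma)\big]+\frac{\E\ord\hat\Sigma}{L}\ \lesssim\ \inf_{\Sigma_0\succ0}\Big\{\KL(\Sigma\|\Sigma_0)+\frac{n+\ord\Sigma_0}{L}\Big\}.
\]
\end{theorem}
\begin{proof}
Fix $\Sigma_0$, and let $\Phi$ be the expression in braces.

\emph{Step 1: a comparator close to $\Sigma$.} Let $\lambda_i$ be the eigenvalues of $\Sigma^{-1/2}\Sigma_0\Sigma^{-1/2}$. Then
\[
\KL(\Sigma\|\Sigma_0)=\frac12\sum_i(\lambda_i^{-1}-1+\ln\lambda_i)\gtrsim\sum_i\min\{(\lambda_i-1)^2,\,0.01\}.
\]
Clip these eigenvalues to $[0.9,1.1]$, and write the result as $\Sigma^{-1/2}\Sigma_1\Sigma^{-1/2}$. Both $\rank(\Sigma_1-\Sigma_0)$ and $\|\Sigma^{-1/2}\Sigma_1\Sigma^{-1/2}-I\|_F^2$ are $\lesssim\Phi$. As $n\le L$,
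\[
\ord\Sigma_1\le\ord\Sigma_0+n\rank(\Sigma_1-\Sigma_0)\lesssim L\Phi.
\]

\emph{Step 2: the first sample.} Put $\Gamma=U^{-1}\Sigma U^{-T}$ and $\Gamma_1=U^{-1}\Sigma_1U^{-T}$. Let $\mathcal G$ be the event $0.9I\preceq\Gamma\preceq1.1I$. The eigenvalues of $\Gamma$ are the reciprocals of those of $W=\Sigma^{-1/2}S_1\Sigma^{-1/2}$. For large $c_0$, Lemma \ref{le:conc} therefore gives $\mathbb P(\mathcal G^c)\le2e^{-cL}$. In Steps 3 and 4 we condition on a value of $S_1$ in $\mathcal G$. Then $\|\Gamma_1-I\|\le0.21$ and $\|\Gamma-\Gamma_1\|_F^2\lesssim\Phi$.

\emph{Step 3: the second sample.} Let $T=\upp(O\Gamma_1)$. By \eqref{eq:invrank}, $\ord T=\ord\Sigma_1$. We have
\[
Z=T+\upp(O(\tilde S_2-\Gamma))+\upp(O(\Gamma-\Gamma_1)).
\]
By Lemma \ref{le:noise}, this equals $T+G+E$ with $G\in\mathcal K_\sigma$ and $\E\|E\|_F^2\lesssim\Phi$. So the quantity $\Delta$ in Theorem \ref{th:det} has $\E\Delta\lesssim\Phi$, and
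\begin{equation}\label{eq:V}
\E|V|\lesssim L\Phi,\qquad\E\dist(\Gamma,\mathcal L(V))^2\lesssim\Phi.
\end{equation}

\emph{Step 4: the third sample.} For symmetric $H$ with $\|H\|_F=1$, the variable $\langle H,\tilde S_3-\Gamma\rangle$ has mean zero and variance $2\tr(H\Gamma H\Gamma)/L_0\le3/L_0$. The space $\mathcal L(V)$ is independent of $S_3$. Summing over an orthonormal basis of it, and using Lemma \ref{le:space} and \eqref{eq:V}, we obtain
\[
\E\|\Gamma'-\Gamma\|_F^2\le\E\dist(\Gamma,\mathcal L(V))^2+\frac{3(n+\E|V|)}{L_0}\lesssim\Phi.
\]
Clipping is the projection onto a convex set that contains $\Gamma$. Both $\Gamma$ and $\hat\Gamma$ have spectrum in $[1/2,3/2]$. Hence $\rho\le1.5/0.9$ and
\[
\KL(\Sigma\|\hat\Sigma)=\KL(\Gamma\|\hat\Gamma)\lesssim\|\hat\Gamma-\Gamma\|_F^2\le\|\Gamma'-\Gamma\|_F^2.
\]
A unit eigenvector $u$ of $\Gamma'$ whose eigenvalue is clipped satisfies $|u^T(\Gamma'-\Gamma)u|\ge0.4$. So $\rank(\hat\Gamma-\Gamma')\le7\|\Gamma'-\Gamma\|_F^2$. By \eqref{eq:invrank},
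\[
\ord\hat\Sigma\le|V|+7n\|\Gamma'-\Gamma\|_F^2 .
\]
This proves the required bound on $\mathcal G$.

\emph{Step 5: the event $\mathcal G^c$.} We always have $S_1/2\preceq\hat\Sigma\preceq3S_1/2$. Thus
\[
\rho\le1+2\tr W,\qquad\KL(\Sigma\|\hat\Sigma)\le\tr W+\tr W^{-1},\qquad\ord\hat\Sigma\le n^2.
\]
The diagonal entries of $W$ and $W^{-1}$ have the laws $\chi^2_{L_0}/L_0$ and $L_0/\chi^2_{L_0-n+1}$. For large $c_0$, their fourth moments are bounded by a universal constant. By the Cauchy--Schwarz inequality, $\mathcal G^c$ contributes $\lesssim n^2e^{-cL/2}\lesssim1/L\le\Phi$.
\end{proof}

\subsection{Sample complexity on an arbitrary horizon}

Let $L\ge3c_0m$ and $k=\lfloor L/(3c_0m)\rfloor$, so that $k\asymp L/m$. Define the segments and windows
\[
\mathcal S_j=((j-1)k,\,jk]\cap[1,M],\qquad\mathcal W_j=\mathcal S_{j-1}\cup\mathcal S_j\cup\mathcal S_{j+1}.
\]
Let $\Sigma^{(j)}$ be the covariance of the outputs in $\mathcal W_j$.

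\begin{algorithm}[H]
\caption{Learning the Kalman predictor}
\begin{algorithmic}[1]
\State \textbf{Input}: $L$ independent output trajectories.
\For{$j=1,\dots,\lceil M/k\rceil$}
\State Apply Algorithm 2 to the outputs in $\mathcal W_j$, and call the result $\hat\Sigma^{(j)}$.
\State For $t\in\mathcal S_j$, predict by conditioning $\mathcal N(0,\hat\Sigma^{(j)})$ on the outputs in $\mathcal W_j$ before time $t$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:upper}
Let Assumption \ref{as} hold and $L\ge3c_0m$. For every horizon $M$, Algorithm 3 has risk
\begin{equation}\label{eq:upper}
\mathcal R\lesssim\frac mL\Big(m+\min\big\{N,\,Mm,\,\sqrt{\gamma(p)L}\big\}+\gamma_k(p)\Big).
\end{equation}
The learned predictor is a recursive linear filter. Its state dimension, averaged over the $Mm$ scalar measurements, has expectation $\lesssim N+m$. The expected number of arithmetic operations, with matrix factorizations counted as exact, is at most $M$ times a polynomial in $L$.
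\end{theorem}
\begin{proof}
Put $n_j=m|\mathcal W_j|$. Then $n_j\le L/c_0$ and $\sum_jn_j\le3Mm$. In the terms of \eqref{eq:risk} with $t\in\mathcal S_j$, insert the true conditional density of $y_{\mathcal S_j}$ given $y_{\mathcal S_{j-1}}$. The chain rule gives
\[
\KL(p\|\hat p)\le\sum_j\KL(\Sigma^{(j)}\|\hat\Sigma^{(j)})+\sum_{j\ge3}\gamma_k(p).
\]
The last sum is at most $M\gamma_k(p)/k\lesssim Mm\gamma_k(p)/L$.

Apply Theorem \ref{th:window} to each window with two comparators. For $\Sigma_0=\Sigma^{(j)}$, inequality \eqref{eq:rank} and $n_j\le Mm$ give the bound $n_j(m+\min\{N,Mm\})/L$, up to a constant.

For the second comparator, cut the window into pieces of $q=\lfloor\sqrt{\gamma(p)L}/m\rfloor+1$ steps, the last possibly shorter. Let $\Sigma_0$ be the corresponding block diagonal part of $\Sigma^{(j)}$. Then $\ord\Sigma_0\le n_jqm$. Also $\KL(\Sigma^{(j)}\|\Sigma_0)$ is the sum of the informations between each piece and its predecessors, so it is at most $|\mathcal W_j|\gamma(p)/q$. This gives the bound $n_j(m+\sqrt{\gamma(p)L})/L$, up to a constant. Summing over $j$ proves \eqref{eq:upper}.

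The first comparator also gives $\sum_j\E\ord\hat\Sigma^{(j)}\lesssim Mm(N+m)$. Running the filters of Section \ref{se:matrix} for overlapping windows in parallel proves the claim about the state dimension.

Finally, each window needs $O(\ln L)$ programs \eqref{eq:sdp}. Regard $\tilde B_t$ as a $t\times t$ matrix. The feasible set lies in a ball of radius $n$, and it contains a ball of radius $\gtrsim1/n$ around $\tilde B_t=tD_t/(32n)$. The ellipsoid method \cite{bental} therefore reaches the required accuracy in time polynomial in $n$ and $\ln(2+\|Y\|_F^2/\lambda)$. Here $\lambda\ge\sigma^2$ and $Y\in Z+\mathcal K_\sigma$. Moreover $\|Z\|_F\le\tr(S_1^{-1}S_2)$, whose law does not depend on the system and whose mean is $\lesssim n$. The other steps are matrix factorizations and linear least squares.
\end{proof}

The same method controls mean square errors. For $\nu\le k$, let $z_t=y_{t:t+\nu-1}$ and $z_t^*=\E[z_t\mid y_{1:t-1}]$, where outputs with indices outside $[1,M]$ are omitted. For $t\in\mathcal S_j$, let $\hat z_t$ be the conditional mean of $z_t$ under $\hat\Sigma^{(j)}$, given the outputs in $\mathcal W_j$ before time $t$.

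\begin{corollary}\label{co:mse}
Under the assumptions of Theorem \ref{th:upper}, let $\nu\le k$ and $\Cov(z_t\mid y_{t-k:t-1})\preceq\beta I$ for all $t$. Then
\[
\frac1M\sum_{t=1}^M\Big(\E\|z_t-\hat z_t\|^2-\E\|z_t-z_t^*\|^2\Big)\lesssim\beta\nu\,\frac{m\,(m+N+\gamma_k(p))}{L}.
\]
\end{corollary}
\begin{proof}
Let $t\in\mathcal S_j$. Let $\bar z_t$ and $\bar H_t$ be the true conditional mean and covariance of $z_t$ given the earlier outputs in $\mathcal W_j$. Put $H_t=\Cov(z_t\mid y_{1:t-1})$, so that $H_t\preceq\bar H_t\preceq\beta I$. By orthogonality, the summand equals $\E\|\hat z_t-\bar z_t\|^2+\tr(\bar H_t-H_t)$.

Schur complements are monotone, so the learned conditional covariance of $z_t$ is at most $\rho_j\beta I$, with $\rho_j$ as in Theorem \ref{th:window}. Hence $\|\hat z_t-\bar z_t\|^2$ is at most $2\rho_j\beta$ times the divergence between the two conditional laws of $z_t$. Averaged over the new trajectory, this divergence is a sum of at most $\nu$ consecutive terms in the chain rule for $\KL(\Sigma^{(j)}\|\hat\Sigma^{(j)})$. Therefore
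\[
\sum_{t\in\mathcal S_j}\E\|\hat z_t-\bar z_t\|^2\le2\beta\nu\,\E\big[\rho_j\KL(\Sigma^{(j)}\|\hat\Sigma^{(j)})\big].
\]
Next, $\tr(\bar H_t-H_t)\le\beta\tr(I-\bar H_t^{-1}H_t)\le\beta\ln\det(\bar H_tH_t^{-1})$. The logarithm is twice the information between $z_t$ and the outputs before $\mathcal W_j$, given the earlier outputs in $\mathcal W_j$. By the chain rule, the sum of these traces over $t\in\mathcal S_j$ is at most $2\beta\nu\gamma_k(p)$, and it is zero for $j\le2$. Now sum over $j$ as in Theorem \ref{th:upper}.
\end{proof}

\begin{remark}\label{re:lini}
For $\nu=N$, Corollary \ref{co:mse} bounds the gap in the look-ahead cost of \cite[Problem 1]{lini}. As in that paper, let $(C,A)$ be time-invariant and observable, and let $\omega_t$ and $v_t$ be independent. Suppose that $qI\preceq Q_t\preceq bI$, $0\prec R_t\preceq bI$, $\Cov(x_1)\preceq bI$ and $L\ge3c_0mN$. Inverting the observability matrix on $N$ consecutive outputs shows that $\|\Cov(x_\tau\mid y_{\tau-k:\tau-1})\|\le ab$, and that one may take $\beta=ab$, for some $a=a(A,C)\ge1$. By Lemma \ref{le:info}, the gap per step is
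\[
\lesssim\frac{abNm\,\big(m+N\ln(eab/q)\big)}{L}
\]
for every $M$, including for unstable $A$. If $A$ and $C$ are known and $A$ is invertible, let $\mathcal O$ stack $CA,\dots,CA^N$. For $t\le M-N$, the estimate $\hat x_t=\mathcal O^\dagger\hat z_{t+1}$ satisfies $\|\mathcal O(\hat x_t-\E[x_t\mid y_{1:t}])\|\le\|\hat z_{t+1}-z^*_{t+1}\|$. So the same bound holds for the weighted state error of \cite[Problem 2]{lini}.
\end{remark}

\subsection{Relation with policy optimization}

Lemma \ref{le:bern} also describes direct minimization of the training loss. A Gaussian linear predictor for $n$ scalars corresponds to a lower triangular $W$ with positive diagonal, which maps the outputs to the normalized prediction errors. With $S$ the sample covariance of all $L$ samples, its empirical logarithmic loss is, up to constants,
\[
\hat f(W)=\tr(WSW^T)-2\ln\det W.
\]
The Kalman predictor $W_*$ is the inverse of the Cholesky factor of $\Sigma$.

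\begin{theorem}\label{th:erm}
Let $\Sigma\succ0$, $L\ge c_0n$ and $r\ge\ord\Sigma$. There is an event $\mathcal G$ of probability at least $1-2e^{-cL}$ with the following property. Every data-dependent predictor $W$ with $\ord W^T\le r$ and $\hat f(W)\le\hat f(W_*)$ satisfies
\[
\E\big[\mathbf 1_{\mathcal G}\KL(\Sigma\|(W^TW)^{-1})\big]\lesssim(n+r)/L.
\]
If instead $n>L$, then $\hat f$ is almost surely unbounded below on the predictors with $r_t(W^T)\le1$ for all $t$.
\end{theorem}
\begin{proof}
Write $WW_*^{-1}=I+X^T$ and $\Xi=W_*SW_*^T-I$, and let $\mathcal G=\{\|\Xi\|\le1/2\}$. Its probability is controlled by Lemma \ref{le:conc}. The ranks $r_t$ are subadditive under products of upper triangular matrices, and $r_t(W_*^{-T})=r_t(\Sigma)$. Hence $\ord X\le2r$. Let $\delta$ be the divergence in the statement. Then
\[
2\delta=\|X\|_F^2+2\sum_i\big(X_{ii}-\ln(1+X_{ii})\big)\ge\|X\|_F^2,\qquad
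\hat f(W)-\hat f(W_*)=2\delta+2\langle X,\Xi\rangle+\tr(X^T\Xi X).
\]
On $\mathcal G$ the last trace is at least $-\delta$. By Lemma \ref{le:bern},
\[
\delta\le2|\langle X,\Xi\rangle|\le2\sqrt{2\delta}\,\Big(11\sigma\sqrt{2r}+\dist(\upp(\Xi),\mathcal K_\sigma)+\big(\textstyle\sum_i\Xi_{ii}^2\big)^{1/2}\Big).
\]
Lemma \ref{le:noise} and $\E\,\Xi_{ii}^2=2/L$ give the first claim.

If $n>L$, then almost surely some $\theta\in\R^L$ makes $e_{L+1}-\theta$ orthogonal to every sample. Replace row $L+1$ of $I$ by $u(e_{L+1}-\theta)^T$, and let $u\to\infty$.
\end{proof}

\section{Lower bound}

The hard systems contain many independent regression problems. Let $\theta$ be uniform on $[-a,a]^d$, and let $\eta=\theta^T\xi+\varepsilon$, where $\xi\sim\mathcal N(0,I_d)$ and $\varepsilon\sim\mathcal N(0,1)$ are independent of each other and of $\theta$. Let $\Psi(L)$ be the information between $\theta$ and $L$ samples of $(\xi,\eta)$. Then $\phi(L)=\Psi(L+1)-\Psi(L)$ is the Bayes excess logarithmic loss on one more sample.

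\begin{lemma}\label{le:reg}
(a) If $d\le L$ and $a^2=1/L$, then $\phi(L)\ge d/(39L)$.

(b) If $\gamma\ge1$, $d=2L$ and $a^2=(e^{2\gamma}-1)/d$, then $\phi(L)\ge\gamma/20$.
\end{lemma}
\begin{proof}
The samples are independent and identically distributed given $\theta$, and conditioning reduces entropy. So $\phi$ is nonincreasing. For $L'>L$ this gives
\[
\phi(L)\ge\frac{\Psi(L')-\Psi(L)}{L'-L},\qquad\Psi(L)\le L\Psi(1)\le\frac L2\ln\Big(1+\frac{da^2}3\Big).
\]
For $L'>d+1$, the least squares estimate of $\theta$ has mean square error $d/(L'-d-1)$. The Gaussian bound on the entropy of this error yields
\[
\Psi(L')\ge d\ln(2a)-\frac d2\ln\frac{2\pi e}{L'-d-1}=\frac d2\ln\frac{2a^2(L'-d-1)}{\pi e}.
\]
For (a), take $L'=13L+1$. Then $\Psi(L)\le d/6$, and $\Psi(L')\ge d/2$ because $24\ge\pi e^2$. For (b), take $L'=20L+1$. Then $\Psi(L)\le L\gamma$, and $\Psi(L')\ge2L\gamma$ because $18(1-e^{-2})\ge\pi e$.
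\end{proof}

\begin{theorem}\label{th:lower}
Let $N\ge1$, $M\ge2$, $L\ge m$ and $\gamma\ge1$. Then
\[
\mathcal R^*\gtrsim\frac mL\Big(m+\min\big\{N,\,Mm,\,L,\,\sqrt{\gamma L}\big\}+\gamma\,\mathbf 1_{\{Mm\ge4L\}}\Big).
\]
The bound holds on a family with a single known sequence $(A_t,C_t)$, in which only the covariances of the pairs $(\omega_t,v_t)$ are unknown.
\end{theorem}
\begin{proof}
Divide the horizon into independent episodes of equal length, at most $M$. The complete episodes cover at least half of the horizon, and we fill the remainder with standard white noise. In each episode, $d$ output coordinates form a vector $\xi\sim\mathcal N(0,I_d)$ of regressors. A further $d'$ coordinates form the responses $\Theta\xi+\varepsilon$, with $\varepsilon\sim\mathcal N(0,I_{d'})$. All other coordinates are independent standard noise. Give all entries of all the matrices $\Theta$ independent uniform priors on $[-a,a]$.

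For any learner, the Bayes value of $\E\KL(p\|\hat p)$ is at least the information between the parameters and a new trajectory, given the data. Conditionally on the regressors, different rows of the matrices $\Theta$ give independent problems. So each episode contributes $d'\phi(L)$. We use three families.

\emph{Family 1.} Let $m\ge2$. An episode is one step, with $d=\lfloor m/2\rfloor$, $d'=m-d$ and $a^2=1/L$. This is system \eqref{eq:sys} with $A_t=0$, $C_t=0$ and unknown $R_t$, and $\gamma(p)=0$. Lemma \ref{le:reg}(a) gives $\mathcal R\gtrsim m^2/L$.

In the other two families, all regressors occur at earlier steps than all responses, and $d'\le N$. The state is zero at the start of an episode. During the regressor steps, take $C_t=0$, $A_t=I$ and $\omega_t=\Theta_tv_t$. Here $v_t$ is standard, and $\Theta_t$ consists of the relevant columns of $\Theta$, padded with zeros. The state thus accumulates $\Theta\xi$. During the response steps, $\omega_t=0$, the matrix $C_t$ selects state coordinates, and $A_t=I$, except that $A_t=0$ at the last step. So $\Theta$ enters only the noise covariances.

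At a cut among the regressors, the information between past and future is $\frac12\ln\det(I+\Theta'\Theta'^T)$, where $\Theta'$ consists of the columns for the past regressors. At a cut among the responses it has the same form, where $\Theta'$ consists of the rows for the future responses. Hence $\gamma(p)$ is at most the largest value of $\frac12\ln\det(I+\Theta\Theta^T)$ over the episodes.

\emph{Family 2.} Put $d_0=\min\{N,Mm/2,L,\sqrt{\gamma L}\}\ge1$, and suppose that $d_0\ge m$. Take $u=\lfloor d_0/m\rfloor$, $d=d'=um$ and $a^2=1/L$. An episode has $2u\le M$ steps, and $\gamma(p)\le d^2/(2L)\le\gamma$. Lemma \ref{le:reg}(a) gives $\mathcal R\gtrsim d^2/(uL)\gtrsim md_0/L$.

\emph{Family 3.} Suppose that $Mm\ge4L$. Take $d=2L$, $d'=1$ and $a^2=(e^{2\gamma}-1)/d$. An episode has $\lceil2L/m\rceil+1\le4L/m$ steps, and $\gamma(p)\le\frac12\ln(1+da^2)=\gamma$. Lemma \ref{le:reg}(b) gives $\mathcal R\gtrsim m\gamma/L$.

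If $d_0\ge m$, Family 2 gives $\mathcal R\gtrsim m(m+d_0)/L$. If $d_0<m$, then $m\ge2$ and Family 1 gives the same bound. Choosing the family with the largest bound completes the proof.
\end{proof}

\begin{corollary}\label{co:minimax}
Let $N\ge1$, $\gamma\ge1$ and $L\ge3c_0m$. Then
\[
\mathcal R^*\asymp
\begin{cases}
\dfrac mL\Big(m+\min\{N,\,Mm,\,\sqrt{\gamma L}\}\Big),&2\le M\le2\lfloor L/(3c_0m)\rfloor,\\[3mm]
\dfrac mL\Big(m+\gamma+\min\{N,\,\sqrt{\gamma L}\}\Big),&M\ge4L/m.
\end{cases}
\]
Algorithm 3 attains these rates simultaneously for all $N$ and $\gamma$.
\end{corollary}
\begin{proof}
Combine Theorems \ref{th:upper} and \ref{th:lower}. In the first case, $\gamma_k(p)=0$ and $Mm\le L$. In the second, $\gamma_k(p)\le\gamma$ and $Mm\ge L$. The entry $L$ in the minimum of Theorem \ref{th:lower} then matters only when $\gamma>L$, and in that case $\sqrt{\gamma L}\le\gamma$.
\end{proof}

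\section{Discussions}

The data model and the look-ahead cost come from Li and Ni \cite{lini}. Compared with their result, the system matrices here are unknown and time-varying, the dependence on the accuracy is $1/\epsilon$, and the bound on the error per step does not grow with the horizon. Their method is much simpler, returns gains in the standard KF recursion, and has a high-probability guarantee. Ours returns a recursive filter in its own state coordinates, and its risk is bounded in expectation.

The truncation argument in Theorem \ref{th:upper} follows \cite{sharan,park}. A related split into estimation and memory terms appears in \cite{han}. Corollary \ref{co:minimax} shows when the state-space structure helps. For scalar outputs and $1\le\gamma\le L$, an unstructured short-memory fit has risk of order $\sqrt{\gamma/L}$. On long horizons this is optimal when $L\lesssim N^2/\gamma$. For larger $L$ the optimal rate is $(N+\gamma)/L$.

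Armstrong, Damle and Otto \cite{armstrong} use hierarchical low-rank blocks to estimate covariances with asymptotically smooth kernels, and Amsel et al.\ \cite{amsel} approximate a given matrix by a hierarchically semiseparable one within a logarithmic factor. Our partition is of the kind used for hierarchical matrices. A model with a separate rank-$N$ matrix in each block has order $N$ parameters per row at each level above $N$, which costs a logarithm. Lemma \ref{le:bern} avoids this loss, because by \eqref{eq:life} all levels share one budget.

Several ingredients have known antecedents. Lemma \ref{le:bern} is a time-varying analogue of the Bernstein-type inequalities for rational functions \cite{pekarskii}. Pairing forward and backward innovations is classical in stochastic realization \cite{lindquist}, and inertia arguments are used in Hankel-norm model reduction \cite{dewilde}. Algorithm 1 is in the spirit of iterative recovery with approximate projections \cite{hegde}, and its denoising step uses the usual analysis of singular value thresholding \cite{klt}. Weighted least squares for linear covariance models goes back to \cite{anderson}. The use of information increments in Lemma \ref{le:reg} follows \cite{haussler}.

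The guarantees concern averages over time. This cannot be avoided: in Family 3 the Bayes excess loss at each response step is at least $\gamma/20$. Corollary \ref{co:minimax} leaves open the range in which $Mm$ and $L$ are comparable, where the term $m\gamma/L$ first appears. The constants in Algorithm 1 are large, and we make no claim about its practical speed.

\section{Example}

We give an analytic illustration. Consider the scalar random walk $x_{t+1}=x_t+\omega_t$, $y_t=x_t+v_t$, with independent noises and arbitrary variances $0<q\le Q_t\le1$ and $0<R_t\le1$. When $Q_t\equiv q$ and $R_t\equiv1$, the steady-state KF has its pole at $1-\sqrt q+O(q)$. It therefore remembers about $q^{-1/2}$ outputs, and an unstructured fit of that length has an estimation error of order $q^{-1/2}/L$.

For every choice of the variances we have $\Cov(x_\tau\mid y_{\tau-1})\le2$. Lemma \ref{le:info} and Theorem \ref{th:upper} then give, for $L\ge3c_0$ and every horizon,
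\[
\mathcal R\lesssim\frac{1+\ln(1/q)}{L}.
\]
Thus the memory of the filter enters only through its logarithm, although the learner is not told that the signal is a random walk.

\section{Conclusion}

We have found the minimax rate for learning the Kalman predictor of an unknown time-varying Gaussian system from independent output trajectories, under the time-averaged logarithmic loss and in the two ranges of Corollary \ref{co:minimax}. A polynomial-time method attains this rate without knowing the state dimension. It remains open whether gradient-based policy optimization can attain it, and whether an efficient learner can do so with exactly $N$ states.

\end{document}
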